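\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathcal K}

\begin{document}
\title{Convergence and Divergence of the Nonnested V-cycle\\ for Problems with Curved Interfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the multigrid V-cycle for linear finite elements on nonnested meshes, with nodal interpolation between the levels and a stiffness matrix assembled on each level. The coefficient is scalar and piecewise constant. Its interfaces may be curved, but they touch neither each other nor the boundary. The meshes are shape regular, fitted and possibly graded. Their local sizes decrease geometrically, and the coarsest one is fine enough for the geometry. We prove that one smoothing step gives a contraction number independent of the number of levels and of the coefficient jumps in two cases. In any dimension, the meshes may be unrelated if the refinement ratio exceeds a threshold determined by shape regularity and geometry. In the plane, with polygonal or $C^2$ interfaces, every ratio works if the meshes are Delaunay and their node sets are nested. No elliptic regularity is used. Some such condition is necessary: for every integer ratio and every number of Jacobi steps, there are shape regular meshes of a square on which the V-cycle for the Laplacian diverges. The results supply the optimal linear solver that is assumed in the nonnested augmented subspace method for eigenvalue problems.

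\vskip0.3cm {\bf Keywords.} Nonnested multigrid, V-cycle, curved interface, Delaunay triangulation, augmented subspace method.

\vskip0.2cm {\bf AMS subject classifications.} 65N55, 65N30, 65N25, 65F10.
\end{abstract}

\section{Introduction}
Large elliptic eigenvalue problems are usually reduced to a sequence of linear boundary value problems, so the linear solver decides their cost. On nested finite element spaces, the V-cycle with one smoothing step converges uniformly \cite{BH,BP}, and multilevel correction carries this efficiency over to eigenvalue problems \cite{LinXie}. Meshes that follow a curved interface cannot be nested. For this situation, Dang, Xie, Zhao and Zhou \cite{DXZZ} designed an augmented subspace method that runs on independently generated meshes. Their complexity estimate assumes an algebraic multigrid solver with a mesh independent contraction number and linear work. The natural candidate for such a solver is the V-cycle on the meshes that the method already has. Whether that cycle converges is an old question.

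Zhang \cite{Zhang} and Scott and Zhang \cite{ScottZhang} proved convergence of the nonnested W-cycle with sufficiently many smoothing steps. Bramble, Pasciak and Xu \cite{BPX} treated the variable V-cycle. They also treated the ordinary V-cycle when the prolongation does not increase the energy, with a uniform bound under full elliptic regularity. Duan, Gao, Tan and Zhang \cite{DGTZ} removed the energy hypothesis, at the price of sufficiently many smoothing steps. That requirement also appears in the theories for nonconforming and polytopal methods \cite{AP,BM,Brenner}. All these arguments use regularity estimates, whose constants may depend on the coefficient jumps. Brune, Knepley and Scott \cite{BKS} note that the theory does not cover graded meshes in three dimensions. Auxiliary space methods \cite{GWX,Xu96} avoid the question by passing to a structured nested hierarchy. Negative results are known for nonconforming elements \cite{Oswald} and for cell-centred schemes \cite{Wong}. For conforming linear elements on unrelated meshes, we know of neither a uniform V-cycle bound with one smoothing step nor a counterexample.

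This paper gives both. We consider a scalar piecewise constant coefficient with separated Lipschitz interfaces. The meshes are shape regular and fitted, their local sizes decrease geometrically, and the coarsest size is small. Quasi-uniformity is not required. Values at interface nodes are interpolated from the side with the larger coefficient. The results are the following.
\begin{enumerate}
\item In every dimension, one Gauss--Seidel or damped Jacobi step gives uniform convergence on unrelated meshes once the refinement ratio exceeds a threshold (Theorem \ref{thm:ratio}). Every hierarchy meets this condition after a fixed proportion of its levels is discarded (Corollary \ref{cor:any}).
\item In the plane, with polygonal or $C^2$ interfaces, the same holds for every ratio on Delaunay meshes with nested node sets (Theorem \ref{thm:del}).
\item Without such conditions the statement is false. For every integer ratio and every number of Jacobi steps, the cycle for the Laplacian can diverge, with a preconditioned condition number of order at least $N^{1-\varepsilon}$ for $N$ unknowns (Theorem \ref{thm:div}).
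\end{enumerate}
The bounds in the first two results do not depend on the coefficient jumps.

We estimate the two ends of the spectrum separately. The lower bound holds for every hierarchy. It combines a nonnested form of the subspace correction estimate \cite{XZ}, averaging on the side of the larger coefficient as in \cite{DSW}, and a square function estimate in the spirit of Dorronsoro \cite{Dor}, which takes the place of elliptic regularity. For the upper bound in the first result we follow a second seminorm through the cycle, as Brenner \cite{Brenner} does with mesh dependent norms. Here the seminorm contracts because a neighbourhood of the coarse faces has small volume, the effect behind the strengthened Cauchy--Schwarz inequality \cite{Yse}. In the second result, Rippa's minimal roughness theorem \cite{Rippa} yields the energy hypothesis of \cite{BPX} up to a summable error.

Section \ref{sec:fem} describes the problem and the meshes. Section \ref{sec:cycle} defines the V-cycle and proves the lower bound, and Section \ref{sec:conv} contains the two convergence theorems. They are applied to eigenvalue problems in Section \ref{sec:eig}. Section \ref{sec:div} constructs the divergent examples, and the last section lists what remains open.

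\section{Finite element method of the interface problem}\label{sec:fem}
Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral domain. It is split into finitely many disjoint open sets $\Omega_1,\Omega_2,\dots$, called \emph{materials}, whose closures cover $\bar\Omega$. The coefficient $\K$ equals a constant $\kappa_i>0$ on $\Omega_i$. The eigenvalue problem asks for $\lambda$ and $0\ne u\in H_0^1(\Omega)$ with
\[
a(u,v):=\int_\Omega\K\nabla u\cdot\nabla v=\lambda\, b(u,v),\qquad b(u,v):=\int_\Omega uv,\qquad\forall v\in H_0^1(\Omega).
\]
We treat the exterior $\Omega_0=\mathbb R^d\setminus\bar\Omega$ as one more material, with $\kappa_0=\infty$. Put $\Sigma=\bigcup_{i\ge0}\partial\Omega_i$. The interface is $\Gamma=\Sigma\setminus\partial\Omega$.

Let $\T_0,\dots,\T_n$ be conforming meshes of $\Omega$ by closed simplices. We write $h_K$ for the diameter of $K$, and
\[
h_k(x)=\max\{h_K:\ x\in K\in\T_k\},\qquad H=\max_x h_0(x).
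\]
Each element $K$ is assigned a material $i(K)\ge1$, and $\kappa_K=\kappa_{i(K)}$. We make three assumptions, with constants $r_0,\Lambda>0$, $\sigma\ge1$ and $\beta,\bar\beta>1$.
\begin{itemize}
\item[(A1)] Each $z\in\Sigma$ is the origin of orthonormal coordinates $(y',y_d)$ in which, inside the ball $B(z,r_0)$, the sets $\{y_d>\gamma(y')\}$ and $\{y_d<\gamma(y')\}$ coincide with two different materials. Here $\gamma$ is $\Lambda$-Lipschitz.
\item[(A2)] Every element $K$ contains a ball of diameter $h_K/\sigma$. For each $k$ there is a homeomorphism $\Phi_k$ of $\bar\Omega$ such that $\Phi_k$ and $\Phi_k^{-1}$ are $\sigma$-Lipschitz and
\[
\Phi_k(K)\subset\bar\Omega_{i(K)},\qquad|\Phi_k(x)-x|\le\sigma h_K^2\qquad\text{for }x\in K\in\T_k .
\]
\item[(A3)] For all $x\in\bar\Omega$ and $j<k$, we have $h_k(x)\le\sigma\beta^{j-k}h_j(x)$ and $h_{k-1}(x)\le\bar\beta h_k(x)$.
\end{itemize}
Assumption (A2) says that the meshes are fitted. For a smooth interface, $\Phi_k$ is the usual map onto curved elements \cite{Lenoir}. For a polyhedral interface resolved by $\T_k$, it is the identity. It is used only in the analysis. Note that $\Phi_k^{-1}(\bar\Omega_i)$ is the union of the elements of material $i$.

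Assumption (A3) holds for quasi-uniform meshes with refinement ratio $\beta$, as in \cite{DXZZ}. It also holds for graded meshes with $h_k$ comparable to $\max\{\tau_k r^{1-\mu},\tau_k^{1/\mu}\}$, where $\tau_k=\beta^{-k}\tau_0$, $0<\mu<1$, and $r$ is the distance to a singular set. Nothing is assumed about the relative position of two meshes.

\medskip\noindent{\bf Constants.} The letters $C,c$ denote positive constants that depend only on $d,r_0,\Lambda,\sigma$ and on the smoother chosen in Section \ref{sec:cycle}. The constants hidden in $\lesssim$ and $\simeq$ may also depend on $\beta$ and $\bar\beta$. We say that \emph{$H$ is small} if $H\le H_*$, where $H_*>0$ depends on the same data as $\lesssim$. This is assumed in Sections \ref{sec:fem}--\ref{sec:eig}. No constant depends on $n$ or on the values $\kappa_i$.

\medskip
For two elements of one mesh, $K\sim K'$ means that they touch or coincide. By shape regularity, an element touches at most $C$ others, their diameters are comparable, and
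\begin{equation}\label{touch}
\dist(K,K')\le c\,h_K\quad\Longrightarrow\quad K\sim K'.
\end{equation}
The bi-Lipschitz map $y\mapsto(y',y_d-\gamma(y'))$ turns the two materials in (A1) into half spaces. Pulling back a segment, a ball, and a cube or half cube gives three facts for $r\le c$ and $i,j\ge0$, where $i=j$ is allowed.
\begin{itemize}
\item[(G1)] Points $x\in\bar\Omega_i$ and $y\in\bar\Omega_j$ with $|x-y|\le r$ are joined in $\bar\Omega_i\cup\bar\Omega_j$ by a path of length at most $Cr$.
\item[(G2)] If $\dist(x,\Omega_i)\le r$, then $\Omega_i\cap B(x,Cr)$ contains a ball of radius $r$.
\item[(G3)] If $\bar\Omega_i$ and $\bar\Omega_j$ meet $B(x,r)$, then $(\bar\Omega_i\cup\bar\Omega_j)\cap B(x,r)$ lies in a set $O\subset(\bar\Omega_i\cup\bar\Omega_j)\cap B(x,Cr)$ on which $\inf_{s\in\mathbb R}\|f-s\|_{L^1(O)}\le Cr\|\nabla f\|_{L^1(O)}$ for all $f\in H^1(\mathbb R^d)$.
\end{itemize}

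Let $V_k\subset H_0^1(\Omega)$ be the linear finite element space on $\T_k$, with nodal basis $\{\phi_x\}$ and dimension $N_k$. Let $\K_k$ equal $\kappa_K$ on each $K\in\T_k$, and put
\[
a_k(u,v)=\int_\Omega\K_k\nabla u\cdot\nabla v .
\]
For $v\in V_k$, we denote by $v_K$ the affine function on $\mathbb R^d$ that agrees with $v$ on $K$.

\begin{lemma}\label{lem:geo}
Let $1\le k\le n$.
\begin{itemize}
\item[\rm(a)] If $x\in T\in\T_k$, some $K\in\T_{k-1}$ of the same material as $T$ satisfies $\dist(x,K)\le Ch_{k-1}(x)^2\le h_k(x)$.
\item[\rm(b)] Let $v\in V_{k-1}$ and $K,K'\in\T_{k-1}$. If $\dist(x,K)+|x-y|+\dist(y,K')\le\delta\le c$, then
\[
\min(\kappa_K,\kappa_{K'})^{1/2}\,|v_K(x)-v_{K'}(y)|\le C\delta\max\big\{\kappa_{K''}^{1/2}|\nabla v_{K''}|:\ K''\in\T_{k-1},\ \dist(x,K'')\le C\delta\big\}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) The point $x'=\Phi_{k-1}^{-1}\Phi_k(x)$ lies in some $K\in\T_{k-1}$ of the material of $T$. Take $K_0\in\T_{k-1}$ containing $x$. Then
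\[
|x-x'|\le\sigma(h_T^2+h_K^2)\le C\max(h_{K_0},h_K)^2 .
\]
Since $H$ is small, \eqref{touch} gives $K\sim K_0$, and the first inequality follows. The second follows from $h_{k-1}(x)^2\le\sigma H\bar\beta h_k(x)$.

(b) Let $x'\in K$ and $y'\in K'$ be the points nearest to $x$ and $y$. Apply (G1) to their images under $\Phi_{k-1}$ and pull the path back. The resulting path has length at most $C\delta$ and runs in elements of the materials of $K$ and $K'$. Integrate $\nabla v$ along it, and add the bounds $\delta|\nabla v_K|$ and $\delta|\nabla v_{K'}|$ for the two end pieces.
\end{proof}

We now define the prolongation $I_k:V_{k-1}\to V_k$. For a node $x$ of $\T_k$, the \emph{stiffest material at $x$} is one with the largest coefficient among the elements of $\T_k$ that contain $x$. Let $K(x)\in\T_{k-1}$ be an element of this material nearest to $x$, and set
\begin{equation}\label{prol}
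(I_kv)(x)=v_{K(x)}(x).
\end{equation}
This is the ordinary nodal value $v(x)$ whenever $x\in K(x)$. The only other nodes lie in the thin gaps between the two discrete interfaces, and by Lemma \ref{lem:geo}(a) they are within $Ch_{k-1}(x)^2$ of $K(x)$. Only one material occurs near any point of $\partial\Omega$, so $I_kv$ vanishes on the boundary.

\section{Nonnested V-cycle algorithm}\label{sec:cycle}
We identify functions in $V_k$ with their vectors of nodal values. We write $(\cdot,\cdot)$ for the Euclidean product and $\|v\|_X^2=(Xv,v)$. Let $A_k$ be the stiffness matrix of $a_k$ and $D_k$ its diagonal. The smoother $M_k$ is one of the following:
\begin{itemize}
\item the lower triangular part of $A_k$, including the diagonal, in any ordering (Gauss--Seidel);
\item $\omega^{-1}D_k$ with a fixed $0<\omega\le2/(d+2)$ (damped Jacobi).
\end{itemize}
The number $m\ge1$ of smoothing steps is fixed, and $m=1$ is the case of main interest. We have $A_k\le(d+1)D_k$. Also, $D_k^{-1/2}A_kD_k^{-1/2}$ has at most $C$ nonzero entries in each row, all of modulus at most one. Hence both smoothers satisfy
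\begin{equation}\label{smoother}
M_k+M_k^T-A_k\ge D_k,\qquad\|(M_k-A_k)v\|_{D_k^{-1}}\le C\|v\|_{D_k}.
\end{equation}

\begin{algorithm}[V-cycle]\label{alg:V}
Set $B_0=A_0^{-1}$. For $k\ge1$, compute $y_k=B_kg_k$ as follows.
\begin{enumerate}
\item Starting from $s=0$, repeat $m$ times $s\leftarrow s+M_k^{-1}(g_k-A_ks)$. Call the result $s_k$, and put $r_k=g_k-A_ks_k$.
\item Put $g_{k-1}=I_k^Tr_k$ and $y_{k-1}=B_{k-1}g_{k-1}$.
\item Starting from $y=s_k+I_ky_{k-1}$, repeat $m$ times $y\leftarrow y+M_k^{-T}(g_k-A_ky)$. The result is $y_k$.
\end{enumerate}
\end{algorithm}

Let $S_k=(\Id-M_k^{-1}A_k)^m$. Its adjoint in the $A_k$ inner product is $S_k^*=(\Id-M_k^{-T}A_k)^m$. The algorithm gives
\begin{equation}\label{rec}
r_k=A_kS_kA_k^{-1}g_k=(S_k^*)^Tg_k,\qquad y_k=S_k^*I_ky_{k-1}+(\Id-S_k^*S_k)A_k^{-1}g_k .
\end{equation}
In particular, $B_k$ is symmetric. One cycle for the equation $A_nu=g$ multiplies the error by $\Id-B_nA_n$.

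\begin{lemma}\label{lem:alg}
Run Algorithm \ref{alg:V} with $g_n=g$. Put $\epsilon_0^2=\|g_0\|_{A_0^{-1}}^2=\|y_0\|_{A_0}^2$, and $\epsilon_k^2=\|g_k\|_{A_k^{-1}}^2-\|r_k\|_{A_k^{-1}}^2$ for $k\ge1$. These numbers are nonnegative, and
\begin{align}
(B_ng,g)&=\sum_{k=0}^n\epsilon_k^2,\label{sum}\\
\|y_k\|_{A_k}^2&\le\|I_ky_{k-1}\|_{A_k}^2+\epsilon_k^2,\label{up}\\
\|y_k-I_ky_{k-1}\|_{A_k}&\le m\|A_kI_ky_{k-1}\|_{D_k^{-1}}+\epsilon_k.\label{diff}
\end{align}
Moreover, any functions $w_k\in V_k$ satisfy $(g,w_n)^2\le C\,(B_ng,g)\,Q$, where
\begin{equation}\label{Q}
Q=\|w_0\|_{A_0}^2+\sum_{k=1}^n\Big(\|w_k-I_kw_{k-1}\|_{D_k}^2+\|A_kw_k\|_{D_k^{-1}}^2\Big).
\end{equation}
\end{lemma}
\begin{proof}
We drop the index $k$ from $A,D,M,S$. A presmoothing step with increment $\delta$ changes the residual from $M\delta$ to $(M-A)\delta$. It lowers the squared $A^{-1}$-norm of the residual by $((M+M^T-A)\delta,\delta)\ge\|\delta\|_D^2$. Together with \eqref{smoother}, this gives
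\begin{equation}\label{pre}
\|\Id-M^{-1}A\|_A\le1,\qquad\|s_k\|_D^2\le m\epsilon_k^2,\qquad\|r_k\|_{D^{-1}}\le C\epsilon_k .
\end{equation}
Let $e=A^{-1}g_k$, so that $\epsilon_k^2=(A(\Id-S^*S)e,e)$. By \eqref{rec}, $(y_k,g_k)=(y_{k-1},g_{k-1})+\epsilon_k^2$, which proves \eqref{sum}.

The operator $\Id-S^*S$ is selfadjoint in the $A$ inner product, with spectrum in $[0,1]$. Thus, for every $w$,
\[
(Ay_k,w)\le\|I_ky_{k-1}\|_A\|Sw\|_A+\epsilon_k\big(\|w\|_A^2-\|Sw\|_A^2\big)^{1/2}\le\big(\|I_ky_{k-1}\|_A^2+\epsilon_k^2\big)^{1/2}\|w\|_A ,
\]
which is \eqref{up}. For the same reason, $\|(\Id-S^*S)e\|_A\le\epsilon_k$. If $t=M^{-T}r$, then \eqref{smoother} gives $\|t\|_A^2\le2(r,t)-\|t\|_D^2\le\|r\|_{D^{-1}}^2$. Since
\[
\Id-S^*=\sum_{j=0}^{m-1}(\Id-M^{-T}A)^jM^{-T}A,
\]
the estimate \eqref{diff} follows from \eqref{rec}.

Finally, $g_k=r_k+As_k$ implies
\[
(g_k,w_k)=(g_{k-1},w_{k-1})+(r_k,w_k-I_kw_{k-1})+(s_k,Aw_k).
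\]
Sum over $k$, and use the Cauchy--Schwarz inequality with \eqref{pre} and \eqref{sum}.
\end{proof}

The next theorem shows that nonnestedness never produces small eigenvalues.

\begin{theorem}\label{thm:low}
Assume {\rm(A1)--(A3)} and that $H$ is small. Then $\lambda_{\min}(B_nA_n)\ge c_*$, where $c_*>0$ is independent of $n$ and of the values $\kappa_i$.
\end{theorem}
\begin{proof}
Let $n\ge1$ and $u\in V_n$. By Lemma \ref{lem:alg} with $g=A_nu$, it suffices to find $w_k\in V_k$ with $w_n=u$ and $Q\lesssim\|u\|_{A_n}^2$. Extend $\hat u=u\circ\Phi_n^{-1}$ and $G=\K^{1/2}\nabla\hat u$ by zero to $\mathbb R^d$. By (A2), $\|G\|_{L^2}\le C\|u\|_{A_n}$. We shall prove that $Q\lesssim\|G\|_{L^2}^2$.

\emph{Step 1: choice of $w_k$.} Let $\chi_t$ be the uniform probability density on $B(0,t)$, and put
\[
\rho_t=\chi_{t/2}*\chi_{t/4}*\chi_{t/8}*\cdots,\qquad U_t=\rho_t*\hat u .
\]
The density $\rho_t=t^{-d}\rho_1(\cdot/t)$ is smooth, radial and supported in $\bar B(0,t)$. We have $U_t=\chi_{t/2}*U_{t/2}$.

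For a node $x$ of $\T_k$, its \emph{scale} $t=t_k(x)$ is the power of two in $(h_k(x)/2,h_k(x)]$. Let $i=0$ if $x\in\partial\Omega$, and otherwise let $i$ be the stiffest material at $x$. By (A2), $\dist(x,\Omega_i)<t$. Using (G2), choose a ball $B(z,t)\subset\Omega_i\cap B(x,Ct)$, with $z=x$ whenever possible. For $k<n$ set $w_k(x)=U_t(z)$. This is zero at boundary nodes, so $w_k\in V_k$.

Every nodal value then has the form
\begin{equation}\label{avg}
w_k(x)=\int\hat u\,\psi,\qquad\int\psi=1,\quad|\psi|\le Ct^{-d},\quad\operatorname{supp}\psi\subset\bar\Omega_i\cap B(x,Ct),\quad\kappa_i\ge\max_{x\in K\in\T_k}\kappa_K .
\end{equation}
This is also true for $w_n=u$. At an interior node, represent $u(x)$ by the $L^2$-dual basis function on an element of the stiffest material at $x$, and change variables by $\Phi_n$. At a boundary node, use the exterior ball.

\emph{Step 2: a bound valid at every node.} Consider two weights $\psi,\psi'$ as in \eqref{avg}, belonging to materials $i,j$. Suppose that both have scale $\simeq r$ and are supported in $B(x,r)$. Let $\kappa\le\min(\kappa_i,\kappa_j)$ be finite. On the set $O$ of (G3) we have $\kappa^{1/2}|\nabla\hat u|\le|G|$. Since $\psi-\psi'$ has integral zero,
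\begin{equation}\label{two}
\kappa^{1/2}\Big|\int\hat u\,(\psi-\psi')\Big|\lesssim r^{1-d}\int_{B(x,Cr)}|G| .
\end{equation}

The sum in \eqref{Q} equals $\sum q_{k,x}$, taken over $k\ge1$ and the interior nodes $x$ of $\T_k$, where
\[
q_{k,x}=a_k(\phi_x,\phi_x)\,|w_k(x)-I_kw_{k-1}(x)|^2+\frac{a_k(w_k,\phi_x)^2}{a_k(\phi_x,\phi_x)} .
\]
Let $t=t_k(x)$. The nodes \emph{involved} in $q_{k,x}$ are $x$, its neighbours in $\T_k$, and the vertices of $K(x)$. Their distances from $x$ are $\lesssim t$, and their scales are $\simeq t$.

In the first term, $a_k(\phi_x,\phi_x)\le C\kappa_{K(x)}t^{d-2}$. The value $I_kw_{k-1}(x)$ is a combination of the values at the vertices of $K(x)$, with bounded coefficients that sum to one. So \eqref{two} applies with $\kappa=\kappa_{K(x)}$. The second term is at most $\sum_{T\ni x}\kappa_T\int_T|\nabla w_k|^2$, and on each $T$ we apply \eqref{two} with $\kappa=\kappa_T$. Hence
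\begin{equation}\label{crude}
q_{k,x}\lesssim t^d\Big(t^{-d}\int_{B(x,Lt)}|G|\Big)^2
\end{equation}
for a constant $2\le L\lesssim1$. We take $L$ so large that $B(x,Lt/2)$ contains $\bar B(y,t')$ for every involved node $y$ of scale $t'$.

\emph{Step 3: counting.} Choose $c$ so that $\phi_x>1/2$ on $E_{k,x}=B(x,c\,t_k(x))$. For fixed $k$ these balls are disjoint, and $h_k\simeq t_k(x)$ on $E_{k,x}$. By (A3), a given point $y$ has $h_k(y)\simeq t$ for only $\lesssim1$ levels $k$. The balls $E_{k,x}$ of one scale therefore have bounded overlap, and
\begin{equation}\label{pack}
\#\{(k,x):\ t_k(x)=t,\ x\in B(y,t)\}\lesssim1\qquad\text{for all }y\text{ and }t .
\end{equation}

\emph{Step 4: the extreme levels and the nodes near $\Sigma$.} Let $G^*$ be the Hardy--Littlewood maximal function of $|G|$, so that $\|G^*\|_{L^2}\le C\|G\|_{L^2}$. By \eqref{crude}, $q_{k,x}\lesssim\int_W(G^*)^2$ for every ball $W$ of radius $\simeq t$ at distance $\lesssim t$ from $x$.

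For $k=n$ take $W=E_{n,x}$. This gives $\sum_xq_{n,x}\lesssim\|G\|_{L^2}^2$. In the same way, \eqref{two} gives $\kappa_K\int_K|\nabla w_0|^2\lesssim\int_K(G^*)^2$ for $K\in\T_0$, so $\|w_0\|_{A_0}^2\lesssim\|G\|_{L^2}^2$.

Suppose next that $B(x,Lt)$ meets $\Sigma$. By (G2) with radius $2t$, we can choose $W$ so that all its points have distance $\simeq t$ from $\Sigma$. A given point lies in such balls for only $\lesssim1$ scales, and hence by \eqref{pack} for only $\lesssim1$ pairs $(k,x)$. The sum of these $q_{k,x}$ over all levels is thus $\lesssim\|G\|_{L^2}^2$.

\emph{Step 5: the remaining nodes.} Let $k<n$ and $B(x,Lt)\subset\Omega_i$. All elements of $\T_k$ at $x$ have material $i$, so both terms of $q_{k,x}$ are unchanged when one affine function is subtracted from all involved values.

Put $\tau=2^{-s}t$, where the fixed integer $s\ge0$ makes $\tau$ at most as large as every involved scale. The value at an involved node $y$ of scale $t'$ is $U_{t'}(y)$. It is a radial average of $U_\tau$ over $\bar B(y,t')$, and radial averages preserve affine functions. Subtracting the first order Taylor polynomial of $U_\tau$ at $x$, we obtain
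\[
q_{k,x}\lesssim\kappa_i\,t^{d+2}\sup_{B(x,Lt/2)}|D^2U_\tau|^2 .
\]
Now $D^2U_\tau=\chi_{\tau/2}*D^2U_{\tau/2}$, and $\kappa_i^{1/2}D^2U_{\tau/2}=\nabla\rho_{\tau/2}*G$ on $B(x,Lt/2+\tau/2)$. Therefore
\[
q_{k,x}\lesssim\int_{B(x,Lt)}\tau^2\,|\nabla\rho_{\tau/2}*G|^2 .
\]
By \eqref{pack} and Plancherel's theorem, the sum of these terms is bounded by a constant times
\[
\sum_{j\in\mathbb Z}4^j\|\nabla\rho_{2^j}*G\|_{L^2}^2\le\|G\|_{L^2}^2\,\sup_\xi\sum_{j\in\mathbb Z}|2^j\xi|^2\,|\hat\rho_1(2^j\xi)|^2\le C\|G\|_{L^2}^2 ,
\]
because the Fourier transform $\hat\rho_1$ is bounded and decays rapidly.
\end{proof}

\section{Uniform convergence}\label{sec:conv}
It remains to bound $\lambda_{\max}(B_nA_n)$. Since $y_n=B_ng$, identity \eqref{sum} shows that
\begin{equation}\label{crit}
\|y_n\|_{A_n}^2\le\mu\sum_{k=0}^n\epsilon_k^2\quad\text{for all }g\qquad\Longrightarrow\qquad\lambda_{\max}(B_nA_n)\le\mu .
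\end{equation}
If $\mu\le3/2$, Theorem \ref{thm:low} then gives
\begin{equation}\label{contr}
\|\Id-B_nA_n\|_{A_n}\le\theta:=\max\{1-c_*,1/2\}<1 .
\end{equation}

\subsection{Unrelated meshes in any dimension}
Call $K\in\T_k$ \emph{regular} if all $K'\sim K$ have the same material, and \emph{irregular} otherwise. For $v\in V_k$ define
\[
\eta_K(v)=\begin{cases}\max_{K'\sim K}\kappa_K^{1/2}|\nabla v_{K'}-\nabla v_K|,&K\text{ regular},\\[2pt]\max_{K'\sim K}\kappa_{K'}^{1/2}|\nabla v_{K'}|,&K\text{ irregular},\end{cases}
\qquad|v|_k^2=\sum_{K\in\T_k}|K|\,\eta_K(v)^2 .
\]
This seminorm measures the kinks of $v$ and its energy next to the interface. It satisfies
\begin{equation}\label{semi}
c\,\|A_kv\|_{D_k^{-1}}\le|v|_k\le C\|v\|_{A_k}.
\end{equation}
The second inequality follows from shape regularity. For the first, take an interior node $x$ and an element $K\ni x$. If $K$ is regular, we may replace $\nabla v$ by $\nabla v-\nabla v_K$ in $a_k(v,\phi_x)$. In both cases the Cauchy--Schwarz inequality gives $a_k(v,\phi_x)^2\le C|K|\eta_K(v)^2a_k(\phi_x,\phi_x)$.

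\begin{lemma}\label{lem:ratio}
If $\beta\ge C$, then every $v\in V_{k-1}$ satisfies
\begin{align}
|I_kv|_k^2&\le C\beta^{-1}|v|_{k-1}^2,\label{R1}\\
\|I_kv\|_{A_k}^2&\le\|v\|_{A_{k-1}}^2+C\beta^{-1}|v|_{k-1}^2.\label{R2}
\end{align}
\end{lemma}
\begin{proof}
Write $w=I_kv$ and $\eta_K=\eta_K(v)$. The letter $K$ denotes elements of $\T_{k-1}$, and $T$ denotes elements of $\T_k$. Suppose that $T$ meets $K$. By (A3), $h_T\le C\beta^{-1}h_K$.

Let $T'\sim T$, and let $x,y$ be vertices of $T'$. Fix a constant $C_1$, independent of $\beta$ and $\bar\beta$, such that the following coarse elements are within distance $C_1h_T$ of $T$:
\begin{itemize}
\item those that meet $T'$;
\item $K(x)$, and those supplied by Lemma \ref{lem:geo}(a) at $x$;
\item those that occur in Lemma \ref{lem:geo}(b) when $v_{K(x)}(x)$ is compared with $v_{K(y)}(y)$, with $\delta=Ch_T$.
\end{itemize}
For $\beta\ge C$, all of them touch $K$, by \eqref{touch}. We draw three conclusions.

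(i) Let $K$ be regular. Then all fine elements at $x$ have the material of $K$, and $w(x)=v(x)$. In particular $T$ is regular, and $\K_k=\K_{k-1}$ on $K$. On $T'$, the function $w-v_K$ is the nodal interpolant of $v-v_K$, whose gradient is bounded by $\kappa_K^{-1/2}\eta_K$. Therefore
\[
\kappa_K^{1/2}|\nabla w_{T'}-\nabla v_K|\le C\eta_K,\qquad\kappa_K^{1/2}\max_T|w-v|\le Ch_T\eta_K .
\]

(ii) Let $K$ be irregular. Since $\kappa_{K(x)}$ and $\kappa_{K(y)}$ are at least $\kappa_{T'}$, Lemma \ref{lem:geo}(b) gives $\kappa_{T'}^{1/2}|w(x)-w(y)|\le Ch_T\eta_K$. Therefore
\[
\kappa_{T'}^{1/2}|\nabla w_{T'}|\le C\eta_K .
\]

(iii) Call $T$ \emph{deep} if $T\subset K$ and $\dist(T,\partial K)>C_1h_T$. Then all the listed coarse elements equal $K$. So $w=v_K$ and $\K_k=\K_{k-1}$ on every $T'\sim T$, and $\eta_T(w)=0$.

By (i) and (ii), $\eta_T(w)\le C\eta_K$ in all cases. The elements that meet $K$ and are not deep lie within distance $C\beta^{-1}h_K$ of $\partial K$. Their total volume is at most $C\beta^{-1}|K|$. Together with (iii), this proves \eqref{R1}.

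For \eqref{R2}, define a continuous piecewise linear vector field $P$ on $\T_{k-1}$. If all elements at the node $z$ are regular, let $P(z)$ be the gradient of $v$ on one of them. Otherwise let $P(z)=0$. Then $P$ vanishes on irregular elements, so $\K_kP=\K_{k-1}P$ and this field is continuous.

Put $\bar\eta_K=\max_{K'\sim K}\eta_{K'}$. At each vertex $z$ of $K$ we have $\kappa_K^{1/2}|P(z)-\nabla v_K|\le\bar\eta_K$. In the first case of the definition this follows from $\eta_K$. In the second it follows from $\eta_{K'}$ for an irregular $K'\ni z$. Hence
\begin{equation}\label{P}
\kappa_K^{1/2}\big(|\nabla v-P|+h_K|\nabla P|\big)\le C\bar\eta_K\qquad\text{on }K.
\end{equation}
Expanding the squares and integrating by parts gives
\[
\|w\|_{A_k}^2-\|v\|_{A_{k-1}}^2=\int_\Omega\Big(\K_k|\nabla w-P|^2-\K_{k-1}|\nabla v-P|^2-2\K_{k-1}(w-v)\operatorname{div}P\Big).
\]
The integrand vanishes on deep elements. On any other $T\cap K$ it is at most $C\bar\eta_K^2$. For regular $K$ this follows from (i) and \eqref{P}, and for irregular $K$ from (ii) and $P=0$. The integral is thus at most $C\beta^{-1}\sum_K|K|\bar\eta_K^2\le C\beta^{-1}|v|_{k-1}^2$.
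\end{proof}

\begin{theorem}\label{thm:ratio}
There is a number $\beta_0$, depending only on $d,r_0,\Lambda,\sigma$ and the smoother, with the following property. Assume {\rm(A1)--(A3)} with $\beta\ge\beta_0$, and that $H$ is small. Then the spectrum of $B_nA_n$ lies in $[c_*,1+C/\beta]$, and \eqref{contr} holds with $\theta<1$ independent of $n$ and of the values $\kappa_i$. In particular, one smoothing step suffices.
\end{theorem}
\begin{proof}
Put $\nu_k=|y_k|_k$. By \eqref{semi}, $\nu_0\le C\epsilon_0$. For $k\ge1$, the estimates \eqref{semi}, \eqref{diff} and \eqref{R1} give
\[
\nu_k\le|I_ky_{k-1}|_k+C\|y_k-I_ky_{k-1}\|_{A_k}\le C|I_ky_{k-1}|_k+C\epsilon_k\le C\beta^{-1/2}\nu_{k-1}+C\epsilon_k .
\]
Choose $\beta_0$ so that the factor of $\nu_{k-1}$ is at most $1/2$. Then $\sum\nu_k^2\le C\sum\epsilon_k^2$. By \eqref{up} and \eqref{R2},
\[
\|y_k\|_{A_k}^2\le\|y_{k-1}\|_{A_{k-1}}^2+\epsilon_k^2+C\beta^{-1}\nu_{k-1}^2 .
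\]
Summing over $k$ gives the hypothesis of \eqref{crit} with $\mu=1+C/\beta$. Enlarge $\beta_0$ so that $\mu\le3/2$.
\end{proof}

\subsection{Delaunay meshes in two dimensions}
Let $d=2$, and let $\Gamma_k$ be the union of the edges of $\T_k$ that separate different materials. We now place no restriction on $\beta>1$, and assume instead:
\begin{itemize}
\item[(D1)] Every node of $\T_{k-1}$ is a node of $\T_k$.
\item[(D2)] For every interior edge of $\T_k$ not in $\Gamma_k$, the two opposite angles sum to at most $\pi$.
\item[(D3)] Either $\Gamma$ is polygonal (or empty) and every $\Phi_k$ is the identity, or $\Gamma$ is $C^2$ and every $\Gamma_k$ consists of the chords between consecutive nodes of $\T_k$ on $\Gamma$.
\end{itemize}
Such hierarchies arise when nested sets of nodes are triangulated by a constrained Delaunay algorithm. Fine edges may cross coarse edges throughout the domain.

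We use Rippa's theorem \cite{Rippa} in the form given in \cite[Section 2]{BS}. \emph{Let $Z$ be a finite subset of a closed polygon, possibly nonconvex and with holes, that contains its corners, and prescribe real values on $Z$. Among the triangulations of the polygon with vertex set $Z$, any one whose interior edges all satisfy the angle condition in {\rm(D2)} minimizes the Dirichlet integral of the piecewise linear interpolant.}

\begin{lemma}\label{lem:del}
Assume {\rm(D1)--(D3)}, and put $H_k=\max_xh_k(x)$. There is a constant $C_2\lesssim1$ such that
\[
\|I_kv\|_{A_k}\le(1+C_2H_{k-1})\|v\|_{A_{k-1}}\qquad\forall v\in V_{k-1}.
\]
In the polygonal case one can take $C_2=0$.
\end{lemma}
\begin{proof}
Consider the curved case. Two consecutive chords of $\Gamma_{k-1}$ meet at an angle close to $\pi$, so a coarse triangle $K$ has at most one edge $E$ in $\Gamma_{k-1}$. By (D1) and (D3), the endpoints of $E$ are joined in $\Gamma_k$ by a polygonal line. It is a graph over $E$ with slope at most $Ch_K$. (In this proof the constants, and $H_*$, also depend on the curvature of $\Gamma$.) This line therefore stays in the two coarse triangles adjacent to $E$.

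Replace each such edge by its polygonal line. Every $K$ becomes a simple polygon $\tilde K$ that lies within $Ch_K^2$ of $K$ and satisfies $|\tilde K|\le(1+Ch_K)|K|$. Give $\tilde K$ the material of $K$. Let $\Omega_{i,k}$ be the union of the fine triangles of material $i$. It is also the union of the polygons $\tilde K$ of material $i$. Indeed, both labellings are constant on the components of $\Omega\setminus\Gamma_k$, and they agree at the barycentres of coarse triangles by Lemma \ref{lem:geo}(a).

Define the continuous function $v^i$ on $\Omega_{i,k}$ by $v^i=v_K$ on $\tilde K$. Let $w^i$ be its nodal interpolant on $\T_k$. Triangulate each $\tilde K$, using as vertices exactly the fine nodes that it contains. This is possible because its corners are fine nodes. We obtain a conforming triangulation of $\Omega_{i,k}$ on which $v^i$ is piecewise linear, and its vertices are the nodes of $\T_k$ in $\Omega_{i,k}$. Its triangles may be badly shaped, which does not matter. Rippa's theorem on each component of $\Omega_{i,k}$ gives
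\begin{equation}\label{rippa}
\sum_i\kappa_i\int_{\Omega_{i,k}}|\nabla w^i|^2\le\sum_i\kappa_i\int_{\Omega_{i,k}}|\nabla v^i|^2\le(1+CH_{k-1})\|v\|_{A_{k-1}}^2 .
\end{equation}
In the polygonal case, $\tilde K=K$ and $w^i=I_kv$, so the first inequality of \eqref{rippa} already proves the lemma.

In the curved case, let $x\in\tilde K\subset\Omega_{i,k}$ be a fine node. Then $w^i(x)=v_K(x)$ and $I_kv(x)=v_{K(x)}(x)$. Both $K$ and $K(x)$ are within $Ch_{k-1}(x)^2$ of $x$, and $\kappa_{K(x)}\ge\kappa_i$. Lemma \ref{lem:geo}(b) with $y=x$ gives
\[
\kappa_i|w^i(x)-I_kv(x)|^2\le CH_{k-1}^2\sum_{K'\sim K}\kappa_{K'}\int_{K'}|\nabla v|^2 .
\]
By (A3), each $\tilde K$ contains $\lesssim1$ fine nodes. The inverse inequality on $\T_k$ now yields
\[
\sum_i\kappa_i\int_{\Omega_{i,k}}|\nabla(w^i-I_kv)|^2\lesssim H_{k-1}^2\|v\|_{A_{k-1}}^2 .
\]
Combine this with \eqref{rippa} by the triangle inequality.
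\end{proof}

\begin{theorem}\label{thm:del}
Let $d=2$ and let $\beta>1$ be arbitrary. Assume {\rm(A1)--(A3)} and {\rm(D1)--(D3)}, and that $H$ is small (in the curved case, also relative to the curvature of $\Gamma$). Then \eqref{contr} holds for each fixed $m\ge1$, with $\theta<1$ independent of $n$ and of the values $\kappa_i$. In the polygonal case the spectrum of $B_nA_n$ lies in $[c_*,1]$.
\end{theorem}
\begin{proof}
By \eqref{up} and Lemma \ref{lem:del}, the hypothesis of \eqref{crit} holds with $\mu=\prod_{k<n}(1+C_2H_k)^2$. Since $H_k\le\sigma\beta^{-k}H$, we have $\mu\le3/2$ for small $H$. In the polygonal case $\mu=1$.
\end{proof}

\section{Augmented subspace method}\label{sec:eig}
Theorem \ref{thm:ratio} yields a solver on every hierarchy. Let $N$ be the number of elements of $\T_n$. Work is counted after the stiffness, mass and prolongation matrices have been assembled.

\begin{corollary}\label{cor:any}
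Assume {\rm(A1)--(A3)} with any $\beta>1$, and that $H$ is small. Let $p\ge1$ be the least integer with $\beta^p\ge\beta_0$. Let $B$ be the V-cycle with $m=1$ on the meshes $\T_n,\T_{n-p},\T_{n-2p},\dots$. Then $\|\Id-BA_n\|_{A_n}\le\theta<1$, with $\theta$ independent of $n$ and of the values $\kappa_i$. One cycle needs $\mathcal O(N)$ operations and one exact solve on a mesh with $\mathcal O(\#\T_0)$ elements.
\end{corollary}
\begin{proof}
The retained meshes satisfy (A3) with the same $\sigma$ and with $\beta^p,\bar\beta^p$ in place of $\beta,\bar\beta$. The coarsest of them has index less than $p$ and mesh size at most $\sigma H$. So Theorem \ref{thm:ratio} applies. Since $\#\T_k\simeq\int_\Omega h_k^{-d}$, assumption (A3) gives $\#\T_k\lesssim\beta^{-d(n-k)}N$ for all $k$, and $\#\T_k\lesssim\#\T_0$ for $k<p$. The work on each level above the coarsest is $\mathcal O(\#\T_k)$.
\end{proof}

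This is the property of the linear solver that is assumed in Algorithm 1 and Theorem 3.2 of \cite{DXZZ}. We state one consequence for the discrete problem $a_n(\bar u,v)=\bar\lambda b(\bar u,v)$ on $V_n$. Let $\bar\lambda_1<\bar\lambda_2$ be its two smallest distinct eigenvalues, and put $W_H=I_n\cdots I_1V_0\subset V_n$.

\begin{algorithm}[Augmented subspace step]\label{alg:aug}
Let $u^{(\ell)}\in V_n$ have Rayleigh quotient $\lambda^{(\ell)}$.
\begin{enumerate}
\item Apply one cycle of Corollary \ref{cor:any}, with initial value $u^{(\ell)}$, to the problem $a_n(u,v)=\lambda^{(\ell)}b(u^{(\ell)},v)$, $v\in V_n$. Call the result $\tilde u$.
\item Let $(\lambda^{(\ell+1)},u^{(\ell+1)})$ be the lowest Ritz pair in $W_H+\operatorname{span}\{\tilde u\}$.
\end{enumerate}
\end{algorithm}

\begin{corollary}
Under the assumptions of Corollary \ref{cor:any}, suppose that $\lambda^{(0)}<\bar\lambda_2$. Then
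\[
\frac{\lambda^{(\ell)}-\bar\lambda_1}{\bar\lambda_2-\lambda^{(\ell)}}\le\Big(\theta+(1-\theta)\frac{\bar\lambda_1}{\bar\lambda_2}\Big)^{2\ell}\,\frac{\lambda^{(0)}-\bar\lambda_1}{\bar\lambda_2-\lambda^{(0)}} .
\]
Once the matrices on $W_H$ are assembled, each step costs $\mathcal O(N+M_H)$, where $M_H$ is the cost of the coarsest linear solve and of the small eigenvalue problem.
\end{corollary}
\begin{proof}
Step 1 is a step of preconditioned inverse iteration. Knyazev and Neymeyr \cite{KN} prove the following for such a step. If $\|\Id-BA_n\|_{A_n}\le\theta<1$ and the Rayleigh quotient $\lambda$ is below $\bar\lambda_2$, then $\lambda$ does not increase, and $(\lambda-\bar\lambda_1)/(\bar\lambda_2-\lambda)$ is multiplied by at most $(\theta+(1-\theta)\bar\lambda_1/\bar\lambda_2)^2$. Step 2 can only lower the Rayleigh quotient. It needs a fixed number of products with the fine matrices, with $I_n\cdots I_1$ and with its transpose, each of cost $\mathcal O(N)$.
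\end{proof}

\section{Examples of divergence}\label{sec:div}
We now show that the threshold in Theorem \ref{thm:ratio} must depend on the shape regularity, and that (D2) cannot be dropped from Theorem \ref{thm:del}. Here $\K=1$, so $I_k$ is ordinary nodal interpolation.

\begin{theorem}\label{thm:div}
Let $\beta\ge2$ and $m\ge1$ be integers, let $\varepsilon>0$, and use the damped Jacobi smoother. There is a constant $\sigma$ with the following property. For arbitrarily small $H$, the unit square has an infinite sequence of quasi-uniform triangulations that satisfies {\rm(A2)}, {\rm(A3)} with $\bar\beta=\sigma\beta$, and {\rm(D1)}, and for which
\[
\lambda_{\max}(B_nA_n)\ge c_1N_n^{1-\varepsilon},\qquad\lambda_{\min}(B_nA_n)\le1\qquad(n\ge1).
\]
Here $c_1>0$ does not depend on $n$. In particular, for $\varepsilon<1$ the V-cycle iteration diverges for all large $n$.
\end{theorem}
\begin{proof}
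\emph{Step 1: reduction.} Since $N_{n-1}<N_n$, some $g\ne0$ has $g_{n-1}=0$. For this $g$, \eqref{sum} gives $(B_ng,g)=\epsilon_n^2\le\|g\|_{A_n^{-1}}^2$. Hence $\lambda_{\min}\le1$.

Put $F=S_n^*I_n\cdots S_1^*I_1$. By \eqref{rec}, $g_0=F^Tg$, so \eqref{sum} implies $B_n\ge FA_0^{-1}F^T$. Consequently,
\begin{equation}\label{F}
\lambda_{\max}(B_nA_n)\ge\|Fv\|_{A_n}^2\big/\|v\|_{A_0}^2\qquad\text{for }0\ne v\in V_0 .
\end{equation}
By taking real and imaginary parts, we may use complex $v$ in \eqref{F}.

\emph{Step 2: the meshes.} For a basis $(e,f)$ of the lattice $\mathbb Z^2$, let $\T(e,f)$ be the triangulation of the plane with nodes $\mathbb Z^2$ and edge directions $e$, $f$, $e+f$. Take an integer $q$ coprime to $\beta$ and so large that $\vartheta=2\pi\beta/q$ satisfies
\begin{equation}\label{theta}
\vartheta<1,\qquad(1-\vartheta^2)^{m+1}\ge\beta^{-\varepsilon}.
\end{equation}
Let $\alpha_k\in\{1,\dots,q-1\}$ be the residue of $\beta^{k+1}$ modulo $q$. Since $\alpha_k$ and $q$ are coprime, $\mathbb Z^2$ has a basis $(e_k,f_k)$ whose first components are $\alpha_k$ and $q$. We choose it as a function of $\alpha_k$ alone, so only finitely many bases occur. On the plane, the mesh of level $k$ is $\beta^{-k}\T(e_k,f_k)$.

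The stiffness matrices are scale invariant, so we may work on $(0,R)^2$ with a large integer $R$. By the Euclidean algorithm, $\T(e_k,f_k)$ arises from the standard triangulation of $\mathbb Z^2$ in finitely many rounds, each of which flips all edges of one direction. Start from the standard mesh of the square with spacing $\beta^{-k}$. In each round, perform those flips whose two triangles are present in the current mesh. Call the result $\T_k$.

Its triangles have area $\beta^{-2k}/2$ and diameter at most $C(q)\beta^{-k}$. It agrees with the plane mesh outside a boundary layer of width $C(q)\beta^{-k}$. Its nodes are the points of $\beta^{-k}\mathbb Z^2$ in the closed square. After rescaling, the mesh assumptions therefore hold with $\sigma$ independent of $R$, and $H\to0$ as $R\to\infty$.

\emph{Step 3: one chain of Fourier modes.} We first work on the plane, with $q\mathbb Z^2$-periodic functions. The mode $\xi$ of level $k$ has the value $e^{\mathrm i\xi\cdot j}$ at the node $\beta^{-k}j$, where $\xi$ is taken modulo $2\pi\mathbb Z^2$. Put $\xi_k=(2\pi l_k/q,0)$, where $l_k\beta^k\equiv1$ modulo $q$. Modulo $2\pi$, we have
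\begin{equation}\label{phase}
\beta\xi_{k+1}\equiv\xi_k,\qquad\xi_{k+1}\cdot e_k\equiv\vartheta/\beta,\qquad\xi_k\cdot e_k\equiv\vartheta,\qquad\xi_{k+1}\cdot f_k\equiv\xi_k\cdot f_k\equiv0 .
\end{equation}
Let $\phi$ be the hat function of $\T(e_k,f_k)$ at the origin. Nodal interpolation maps the mode $\zeta$ of level $k$ to a combination of the $\beta^2$ modes $\xi$ of level $k+1$ with $\beta\xi\equiv\zeta$. Their coefficients are
\[
p_k(\xi)=\beta^{-2}\sum_{j\in\mathbb Z^2}\phi(j/\beta)\cos(\xi\cdot j).
\]
The weights $\beta^{-2}\phi(j/\beta)$ are nonnegative and sum to one. They vanish unless $j=j_1e_k+j_2f_k$ with $|j_1|<\beta$. By \eqref{phase},
\[
p_k(\xi_{k+1})\ge\cos\vartheta\ge1-\vartheta^2 .
\]

The stiffness operator of level $k$ is translation invariant, so the modes are its eigenvectors. Its diagonal entry is $|e_k|^2+|f_k|^2+|e_k+f_k|^2$. The mode $\xi_k$ is constant in the direction $f_k$ and changes its phase by $\vartheta$ between neighbouring lattice lines. In lattice units these lines are $1/|f_k|$ apart. The eigenvalue of this mode, which is its energy per node, is therefore
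\[
4|f_k|^2\sin^2(\vartheta/2).
\]
A Jacobi step thus multiplies the mode by a number in $[1-\vartheta^2,1]$.

Let $v$ be the mode $\xi_0$ of level $0$. Each fine mode arises from exactly one coarse mode, and smoothing does not mix modes. Hence the coefficient of the mode $\xi_n$ in $Fv$ is the product of the factors just found. By \eqref{theta}, it is at least $\beta^{-\varepsilon n}$. Different modes are orthogonal in energy, and one period contains $q^2\beta^{2n}$ nodes. The energy of $Fv$ over one period is therefore at least
\begin{equation}\label{period}
4q^2\sin^2(\vartheta/2)\,\beta^{2n(1-\varepsilon)} .
\end{equation}

\emph{Step 4: return to the square.} Let $v\in V_0$ agree with the mode $\xi_0$ at the interior nodes. The operator $S_k^*I_k$ propagates information over a distance of at most $C(q,m,\beta)\beta^{-k}$, and these distances have a finite sum. If $R$ is large, then for every $n$ the function $Fv$ agrees with the plane solution on a central square of side $q$. So $\|Fv\|_{A_n}^2$ is at least \eqref{period}. The norm $\|v\|_{A_0}$ does not depend on $n$, and $N_n\le R^2\beta^{2n}$. The claim follows from \eqref{F}.
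\end{proof}

On these meshes the condition number of $A_n$ itself has order $N_n$. The V-cycle is thus hardly better than no preconditioner.

\begin{remark}
Products of nodal interpolations can be unstable even on moderately shaped meshes. Take $\beta=2$, and alternate between the bases $e=(1,0)$, $f=(-2,1)$ and $e=(0,-1)$, $f=(1,2)$. All triangles of these plane meshes are similar, and their smallest angle exceeds $18^\circ$. Doubling exchanges the frequencies $\pm\frac{2\pi}5(1,2)$ and $\pm\frac{2\pi}5(2,-1)$. Along this chain, $p_k(\xi_{k+1})=\cos^2(\pi/5)$. As in Step 3, the product $I_n\cdots I_1$ increases the energy of a periodic function by at least a constant times $(4\cos^4(\pi/5))^n>1.7^n$.
\end{remark}

\section{Conclusions}
Shape regularity and geometrically decreasing mesh sizes keep the spectrum of the nonnested V-cycle away from zero, but they do not prevent divergence. Under (A1)--(A3) and with a sufficiently fine coarsest mesh, one smoothing step is enough if the refinement ratio is large. It is also enough on planar Delaunay meshes that satisfy (D1)--(D3). In both cases the rate is independent of the number of levels and of the coefficient jumps.

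Several questions remain. We have not made $\beta_0$, $H_*$ or $\theta$ explicit. The theory excludes interfaces that touch, such as the tangent circles in the first example of \cite{DXZZ}, and hierarchies that leave part of the domain unrefined. The divergent examples use Jacobi smoothing. We do not know whether Theorem \ref{thm:del} holds without nested node sets, or for Delaunay meshes in three dimensions.

\end{document}
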